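\documentclass[10pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\Eq}[1]{Eq.~(\ref{#1})}
\def\FPe{\operatorname{FP_e}}
\def\od{\stackrel{\mathrm{def}}{=}}

\begin{document}

\begin{center}
{\Large A short proof of the classification of fixed point supports for\\
excitatory--inhibitory threshold-linear networks on paths and cycles}\\
\vspace{3mm}
Claude. Autonomous unpublished manuscript
\end{center}

The fixed points of a threshold-linear network are the usual first step toward understanding its dynamics. For graph-based excitatory-inhibitory threshold-linear networks (E-I TLNs) with uniform positive input, Zang and Curto determined all fixed point supports when the graph is a directed path or cycle. Their proof combines six graph rules and assumes that the network is nondegenerate. In this paper, we derive the same classification from one elementary lemma. On a path, dividing a fixed point by its first nonzero coordinate removes the global inhibitory feedback. The equations can then be solved one node at a time, for active and silent nodes together. A cycle with a silent node obeys the fixed point equations of a path, and the full support of a cycle is settled by summing the equations. Nondegeneracy is not needed, so the classification for these two families extends to all positive values of the excitation and inhibition weights.

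\vspace{2mm}

\tableofcontents

\section{Introduction}
\label{sec:introduction}

Networks in which excitatory neurons share one inhibitory neuron are a classical model of neural competition. They can select a winner when inhibition is fast and oscillate when it is slow~\cite{ermentrout,hahnloser}. In combinatorial threshold-linear networks (CTLNs), the inhibition is left implicit and the remaining connectivity is specified by a directed graph. Many of their fixed points can be read off from the graph by means of \emph{graph rules}~\cite{cgm,morrison}. Lienkaemper and Ocker obtained CTLNs as a fast-inhibition limit of networks with an explicit inhibitory population~\cite{lienkaemper}, and Curto developed graphical domination for the graph-based E-I TLNs considered here~\cite{curto}.

Zang and Curto~\cite{zang} observed numerically that E-I TLNs on paths and cycles produce sequential chaotic oscillations. Their study rests on two theorems that list the fixed point supports of these networks in terms of the excitation weight $a$ and the inhibition weight $c$. The proof, which is the only earlier one we know, uses six graph rules. One is the domination theorem of~\cite{curto}. The other five are proved in separate lemmas and concern weak domination, existence and survival of fixed points on subgraphs of uniform in-degree, existence on unions of paths, and survival on arbitrary subgraphs. Each parameter regime calls for its own combination of rules, once for paths and again for cycles.

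Here we prove both theorems without graph rules. The obstacle to solving the equations directly is that inhibition couples every node to every other. On a path, however, the first active node receives nothing from its predecessor, so its own equation determines the inhibition in terms of its firing rate. If that rate is taken as the unit, the whole nonlinear system becomes triangular (Lemma~\ref{lem:profile}). The three inhibition regimes then correspond to a scalar equation having two solutions, none, or one (Theorem~\ref{thm:path}). The result for cycles follows by cutting the cycle at a silent node (Theorem~\ref{thm:cycle}).

Several steps have antecedents. The closest is the proof of Rule~5 in~\cite{zang}, which solves the \emph{linear} equations on a prescribed support by a recursion and fixes the scale from the first node. Our lemma applies that normalization to the \emph{thresholded} equations of the entire network, before a support is chosen. This is what makes the domination and survival arguments unnecessary. Our argument for moderate inhibition is a direct proof of a special case of the sources rule for CTLNs~\cite{cgm,morrison}. The sign conditions of~\cite[Section~2.3]{cgm} also use a single quantity, there a determinant, to test both active and silent nodes. The constant fixed point on a cycle is the usual one for graphs of uniform in-degree~\cite{cgm,zang}.

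Section~\ref{sec:preliminaries} sets up the model. Section~\ref{sec:results} contains the complete proofs of Theorems~\ref{thm:path} and~\ref{thm:cycle}, and Section~\ref{sec:discussion} compares them with the original ones. The Appendix treats the line $c=a+1$. For completeness, it also proves the stability theorem of~\cite{zang} for cycles (Theorem~\ref{thm:modes}), by essentially their calculation.

\section{Preliminaries}
\label{sec:preliminaries}

We use the model and notation of~\cite{zang}. Throughout, $a,c,\theta,\tau_I$ are arbitrary positive numbers, $[n]\od\{1,\dots,n\}$, and $[y]_+\od\max\{y,0\}$.

\paragraph{Dynamics on paths and cycles.}
The \emph{$n$-path} ($n\ge1$) is the graph $1\to2\to\cdots\to n$. Adding the edge $n\to1$ gives the \emph{$n$-cycle} ($n\ge3$). The E-I TLN on either graph $G$ has excitatory rates $x_1,\dots,x_n$ and an inhibitory rate $x_I$, which evolve by
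\begin{equation}\label{eq:dynamics}
\begin{aligned}
\frac{dx_i}{dt}&=-x_i+[y_i]_+, & y_i&\od cx_i+ax_{i-1}-x_I+\theta\quad(i\in[n]),\\
\tau_I\frac{dx_I}{dt}&=-x_I+[cx_E]_+,\qquad & x_E&\od x_1+\cdots+x_n.
\end{aligned}
\end{equation}
The two graphs differ only in the meaning of $x_0$:
\[
x_0\od0\ \text{ for the path},\qquad x_0\od x_n\ \text{ for the cycle}.
\]

\paragraph{Fixed points and e-supports.}
At a fixed point of \Eq{eq:dynamics} all rates are nonnegative, so $x_I=cx_E$. We therefore identify fixed points with the solutions $x\in\mathbb{R}^n_{\ge0}$ of
\begin{equation}\label{eq:fp}
x_i=[\,cx_i+ax_{i-1}+\theta-cx_E\,]_+,\qquad i\in[n].
\end{equation}
The \emph{e-support} of $x$ is $\{i\in[n]\mid x_i>0\}$, and $\FPe(G,a,c)$ is the collection of e-supports of all fixed points. It never contains the empty set, since $x=0$ does not solve \Eq{eq:fp} when $\theta>0$.

In~\cite{zang} the network is also assumed to be nondegenerate, meaning that certain determinants attached to its subnetworks do not vanish. We make no such assumption.

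\section{Results}
\label{sec:results}

\subsection{Removing the inhibitory feedback}

We first replace \Eq{eq:fp} by a system in which each node depends only on its predecessor.

\begin{definition}[Profile]
A \emph{profile} is a nonzero vector $v\in\mathbb{R}^n_{\ge0}$ whose first nonzero entry is $1$ and which satisfies, with $v_0\od0$,
\begin{equation}\label{eq:profile}
v_i=[\,cv_i+h_i\,]_+,\qquad h_i\od av_{i-1}+1-c,\qquad i\in[n].
\end{equation}
\end{definition}

\begin{lemma}\label{lem:profile}
For the $n$-path, division by the first nonzero entry is a bijection from fixed points to profiles. In particular, the fixed point e-supports are exactly the supports of profiles.
\end{lemma}

\begin{proof}
Write a nonzero $x\in\mathbb{R}^n_{\ge0}$ as $x=tv$, where $t=x_j$ is its first nonzero entry. Since $x_{j-1}=0$ and $t>0$, the $j$th equation of~\eqref{eq:fp} is equivalent to
\begin{equation}\label{eq:scale}
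\theta-cx_E=(1-c)\,t.
\end{equation}
When this holds, \Eq{eq:fp} is \Eq{eq:profile} multiplied by $t$. Thus $x$ is a fixed point if and only if $v$ is a profile and \Eq{eq:scale} holds. For a given profile, \Eq{eq:scale} reads $\theta=t\,\bigl(1+c\sum_{i\ne j}v_i\bigr)$, which has exactly one solution $t$, and this solution is positive.
\end{proof}

Once $v_{i-1}$ is known, the $i$th equation of~\eqref{eq:profile} involves only $v_i$. It holds precisely when
\begin{equation}\label{eq:step}
v_i=0\ \text{ and }\ h_i\le0,\qquad\text{or}\qquad v_i>0\ \text{ and }\ (1-c)\,v_i=h_i.
\end{equation}

\subsection{E-I TLNs on paths}

The following is Theorem~1 of~\cite{zang}, with nondegeneracy removed and the value $c=1$ included.

\begin{theorem}[Paths]\label{thm:path}
For the E-I TLN on the $n$-path $G$, with any $a,c>0$, the following hold.
\begin{itemize}
\item[\textnormal{(i)}] If $c>a+1$ (strong inhibition), then $\FPe(G,a,c)$ consists of all $2^n-1$ nonempty subsets of $[n]$.
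\item[\textnormal{(ii)}] If $1\le c<a+1$ (moderate inhibition), then $\FPe(G,a,c)=\{\{n\}\}$.
\item[\textnormal{(iii)}] If $c<1$ (weak inhibition), then $\FPe(G,a,c)=\{[n]\}$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:profile}, it suffices to find the supports of profiles.

\emph{Case (i): $c>a+1$.} If $0\le v_{i-1}\le1$, then $1-c\le h_i<0$. Hence \Eq{eq:step} allows both $v_i=0$ and $v_i=h_i/(1-c)\in(0,1]$, and either choice keeps $v_i$ in $[0,1]$. Given a nonempty $\sigma\subseteq[n]$, start from $v_0=0$ and choose the positive value exactly when $i\in\sigma$. The first positive entry has $h_i=1-c$, so it equals $1$. This gives a profile with support $\sigma$.

\emph{Case (ii): $1\le c<a+1$.} Let $v_j=1$ be the first nonzero entry of a profile. If $j<n$, then $h_{j+1}=a+1-c>0$, and \Eq{eq:profile} gives the contradiction
\[
v_{j+1}\ge cv_{j+1}+h_{j+1}>v_{j+1}.
\]
So the only candidate is $(0,\dots,0,1)$. It satisfies \Eq{eq:step}, since all of its $h_i$ equal $1-c\le0$.

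\emph{Case (iii): $c<1$.} Now $h_i>0$ whenever $v_{i-1}\ge0$, so \Eq{eq:step} reduces to $v_i=h_i/(1-c)>0$ at every node. This recursion starts with $v_1=1$ and defines the only profile. Its support is $[n]$.
\end{proof}

\subsection{E-I TLNs on cycles}

We now deduce Theorem~2 of~\cite{zang}, again without nondegeneracy, and with equality allowed in~(iii).

\begin{theorem}[Cycles]\label{thm:cycle}
For the E-I TLN on the $n$-cycle $G$, with $n\ge3$ and any $a,c>0$, the following hold.
\begin{itemize}
\item[\textnormal{(i)}] If $c>a+1$, then $\FPe(G,a,c)$ consists of all $2^n-1$ nonempty subsets of $[n]$.
\item[\textnormal{(ii)}] If $\frac{a-1}{n-1}<c<a+1$, then $\FPe(G,a,c)=\{[n]\}$.
\item[\textnormal{(iii)}] If $c\le\frac{a-1}{n-1}$, then $\FPe(G,a,c)=\emptyset$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Proper e-supports.} Let $\sigma\subsetneq[n]$ be nonempty, and rotate the labels so that $n\notin\sigma$. For vectors with $x_n=0$, \Eq{eq:fp} is the same for the cycle as for the path. So $\sigma$ is an e-support of the cycle if and only if it is one of the path. By Theorem~\ref{thm:path}, this holds when $c>a+1$. It fails when $c<a+1$, because the only e-support of the path then contains $n$.

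\emph{The full e-support.} Put $D\od(n-1)c+1-a$. If a solution of \Eq{eq:fp} has all entries positive, we may drop the brackets and sum over $i$ to get $Dx_E=n\theta$. Hence $D>0$. Conversely, if $D>0$, the constant vector $x_i=\theta/D$ is a positive solution. Thus $[n]$ is an e-support exactly when $c>\frac{a-1}{n-1}$.

Since $\frac{a-1}{n-1}<a+1$, the three cases follow.
\end{proof}

\paragraph{Stability of the full-support fixed point.}
The remaining main-text theorem of~\cite{zang} concerns two groups of variables on the cycle. The \emph{$z$-mode} consists of the differences $z_i\od x_{i+1}-x_i$ for $1\le i<n$, and the \emph{mean mode} is the pair $(x_E,x_I)$. Within the half-space $x_E\ge0$, let $R_{[n]}$ be the chamber where all $y_i>0$, and $R_\emptyset$ the chamber where all $y_i\le0$. In each chamber \Eq{eq:dynamics} is an affine system, and stability below refers to that system. The modes \emph{decouple} if each obeys equations in its own variables alone.

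\begin{theorem}[Modes of a cycle]\label{thm:modes}
For the E-I TLN on the $n$-cycle, with $n\ge3$, the two modes decouple in both $R_{[n]}$ and $R_\emptyset$. Suppose also that there is a fixed point $x^*$ with e-support $[n]$.
\begin{itemize}
\item In $R_{[n]}$, the equilibrium $z=0$ of the $z$-mode is stable if $c<1-a\cos(2\pi/n)$ and unstable if $c>1-a\cos(2\pi/n)$.
\item In $R_{[n]}$, the equilibrium $(x_E^*,x_I^*)$ of the mean mode is stable if $a+c<1+1/\tau_I$ and unstable if $a+c>1+1/\tau_I$.
\item In $R_\emptyset$, the equilibrium $z=0$ of the $z$-mode is stable for all parameter values.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:modes}.

\section{Discussion}
\label{sec:discussion}

We have classified the fixed point supports of E-I TLNs on paths and cycles using one change of scale and the scalar alternative~\eqref{eq:step}. Table~\ref{tab:comparison} shows what replaces each part of the original proof. The argument needs no domination theorem, restricted subnetwork, or matrix inverse. It also needs no separate check that silent nodes stay silent: for $c>1$, the inequality $h_i<0$ that lets a node be active already lets it be silent. Under strong inhibition this gives two options at every node, which explains the count $2^n-1$.

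\begin{table}[htbp]
\footnotesize
\renewcommand{\arraystretch}{1.3}
\caption{The two proofs of Theorems~\ref{thm:path} and~\ref{thm:cycle}}\label{tab:comparison}
\begin{center}
\begin{tabular}{l|l|l}\hline
case & proof in~\cite{zang} & present proof\\ \hline
path, strong inhibition & Rules 5, 6 & \Eq{eq:step} has two solutions at each node\\
path, moderate inhibition & Rules 1, 3, 4 & \Eq{eq:step} has no solution after the first active node\\
path, weak inhibition & Rules 2, 5 & \Eq{eq:step} has one solution at each node\\
cycle, proper e-supports & Rules 1, 2, 4, 5, 6 & same equations as the path\\
cycle, full e-support & Rule 3 & sum of the equations, and a constant vector\\ \hline
\end{tabular}
\end{center}
\end{table}

The graph rules of~\cite{zang} keep their independent interest, since they apply to graphs other than paths and cycles. Our results also say nothing about the existence of the chaotic attractors reported there, for which the evidence is numerical.

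\section{Appendix}

Nothing in this Appendix is used in the proofs of Theorems~\ref{thm:path} and~\ref{thm:cycle}.

\subsection{Proof of Theorem~\ref{thm:modes}}
\label{sec:modes}

We follow the eigenvalue calculation of~\cite{zang}, but retain the redundant difference $z_n$ so that the cyclic symmetry is preserved.

\begin{proof}
In both chambers, $\tau_I\dot x_I=cx_E-x_I$. In $R_\emptyset$ we have $\dot z=-z$ and $\dot x_E=-x_E$, which proves the claims for that chamber.

In $R_{[n]}$ we have $\dot x_i=(c-1)x_i+ax_{i-1}-x_I+\theta$. Set $z_0=z_n\od x_1-x_n=-(z_1+\cdots+z_{n-1})$. Taking differences and summing gives
\[
\dot z_i=(c-1)z_i+az_{i-1}\quad(i\in[n]),\qquad
\dot x_E=(a+c-1)x_E-nx_I+n\theta.
\]
So the modes decouple, and $z=0$ and $(x_E^*,x_I^*)$ are equilibria of their respective systems.

The $z$-mode is the first system restricted to the hyperplane $z_1+\cdots+z_n=0$. Over $\mathbb{C}$, this hyperplane has the basis $(\omega^{-1},\dots,\omega^{-n})$, where $\omega$ runs over the $n$th roots of unity other than $1$. These are eigenvectors with eigenvalues $c-1+a\omega$. The largest real part is $c-1+a\cos(2\pi/n)$, which gives the first criterion.

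The matrix of the mean mode is
\[
\begin{pmatrix}a+c-1&-n\\ c/\tau_I&-1/\tau_I\end{pmatrix}.
\]
Its determinant is $D/\tau_I$, where $D=(n-1)c+1-a$. Since $x^*$ exists, the proof of Theorem~\ref{thm:cycle} shows that $D>0$. The mean mode is therefore stable when the trace $a+c-1-1/\tau_I$ is negative, and unstable when it is positive.
\end{proof}

\subsection{The boundary between strong and moderate inhibition}

The only positive parameters not covered by Theorems~\ref{thm:path} and~\ref{thm:cycle} lie on the line $c=a+1$. Zang and Curto compute the $2$-path on this line, finding the e-supports $\{1\}$ and $\{2\}$, and otherwise exclude the line as degenerate. Profiles handle every $n$. Call a set of nodes \emph{independent} if no edge joins two of its members.

\begin{proposition}
Let $a>0$ and $c=a+1$. The fixed point e-supports of the $n$-path are its nonempty independent sets. Those of the $n$-cycle are its nonempty independent sets together with $[n]$.
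\end{proposition}

\begin{proof}
Here $1-c=-a$ and $h_i=a(v_{i-1}-1)$. By \Eq{eq:step}, the entries allowed after a $0$ are $0$ and $1$, and the only entry allowed after a $1$ is $0$. The profiles are thus the indicator vectors of the nonempty independent sets of the path, and Lemma~\ref{lem:profile} gives the first claim.

For the cycle, argue as in Theorem~\ref{thm:cycle}. A proper subset can be rotated to omit $n$, and it is then independent in the cycle exactly when it is independent in the path. The full e-support occurs because $a+1>\frac{a-1}{n-1}$.
\end{proof}

\end{document}
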